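\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{pifont}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\etal}{\textit{et al.}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normsq}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Convergence of Federated Learning under Partial Visibility: A Short Proof for Arbitrary Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) under partial visibility, the server chooses each round's participants from the cluster of clients it can currently reach.
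Hou, Shi, Fan, and Letaief bound the average squared gradient norm of the global model when a fixed Q-network makes this choice.
We give a short, self-contained proof of their theorem, consisting of one descent computation and three elementary estimates.
The proof never uses how the clients are ranked.
It covers every rule that selects clients before their mini-batches are drawn, keeps the whole range of learning rates, and gives a bound that is term by term no larger than the original.
The assumptions on the Q-network serve only to compare the two bounds.
\end{abstract}

\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model by averaging the results of local training on many clients~\cite{fedavg}.
When devices or servers move, the server reaches only a cluster of clients in each round, and it selects the participants from that cluster.
The resulting update is biased for three reasons: the cluster differs from the population, the selected clients differ from the cluster, and the local models drift away from the global one.

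Hou~\etal~\cite{hou} select the clients to which a Q-network gives the highest scores, and state a non-convex convergence bound for this rule~\cite[Theorem~6]{hou}.
Their argument rests on four lemmas and two auxiliary facts.
Its longest lemma controls the selection bias.
That lemma converts gradient distances into Q-values by quadratic growth, compares the Q-values of the selected clients with those of the cluster, and converts back by smoothness.

This passage through Q-values can be removed.
If a subset contains a fraction $c$ of a cluster, the squared distance between its mean gradient and that of the cluster is at most $1/c$ times the cluster's gradient variance, however the subset was chosen.
This is already at least as good as the estimate obtained through the Q-network, because a quadratic growth constant cannot exceed a smoothness constant.

The paper makes three contributions:
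(1) We bound the convergence error under an arbitrary selection rule by a single descent computation (Theorem~\ref{th:main}).
(2) We deduce the theorem of Hou~\etal, with all its constants, by comparing terms (Corollary~\ref{cor:hou}).
(3) We spell out three conventions on which the original statement depends, and show that it fails without any one of them (Remark~\ref{rem:conv}).

\section{Related Work}

The closest analysis to~\cite{hou} is that of EdgeFLow by Shi~\etal~\cite{edgeflow}, in which the whole cluster participates.
It bounds the linear and quadratic terms of the smoothness inequality separately, using three lemmas.
Hou~\etal keep this structure and add the lemma on Q-values.
We know of no other proof of their theorem.

Several works treat general participation patterns.
Cho~\etal~\cite{cho} analyze arbitrary biased selection for strongly convex objectives.
Wang and Ji~\cite{wangji} allow non-convex objectives and arbitrary participation weights.
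Their bound has unspecified constants and, in our notation, requires $Lk\eta\le 1/12$.
Su~\etal~\cite{su} let an adversary remove a small fraction of the sampled clients, and find the optimal error floor up to a constant.
The idea that selection bias can be bounded without knowing the rule is therefore not new, but these results do not cover the constants and the range $Lk\eta<1$ of~\cite{hou}.

Our tools are standard.
The descent computation is a variant of the one for biased stochastic gradients, as given by Ajalloeian and Stich~\cite[Lemma~2]{biased}.
Stich~\cite{stich} and Yu~\etal~\cite{yu} control local drift through the second moment of the stochastic gradients, as we do.
That bounded variance controls the mean of every large subset is familiar from robust statistics; see Steinhardt~\etal~\cite{resilience}.
Karimireddy~\etal~\cite{scaffold} separate the noise of the local steps from their conditional means at the cost of a factor of two on both.
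We instead charge the correlation between the two to the drift and the noise, which preserves the range of learning rates.

\section{Methods}
\subsection{Problem Formulation}

There are $N$ clients with differentiable objectives $F_1,\dots,F_N$.
For a non-empty set $\mathcal A$ of clients, put $F_{\mathcal A}=\frac1{|\mathcal A|}\sum_{n\in\mathcal A}F_n$.
The global objective $F=\frac1N\sum_nF_n$ is bounded below by $F^*$, and the initial model $W^0$ is fixed.

In round $t$ the server sees a cluster $\cC^t$ and selects a non-empty set $\cS^t\subseteq\cC^t$.
We write
\begin{equation}
K_t=|\cS^t|,\qquad c_t=|\cS^t|/|\cC^t|.
\end{equation}
These sizes are deterministic; if visibility is an external random process, we condition on it.
Each selected client starts from $W^t_{n,0}=W^t$ and takes $k$ steps $W^t_{n,j+1}=W^t_{n,j}-\eta\tilde g^t_{n,j}$, where $\eta>0$ and $\tilde g^t_{n,j}$ is a stochastic gradient.
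Averaging the local models gives
\begin{equation}\label{eq:update}
W^{t+1}=W^t-\frac{\eta}{K_t}\sum_{n\in\cS^t}\sum_{j=0}^{k-1}\tilde g^t_{n,j}.
\end{equation}
This is the recursion analyzed in~\cite{hou}, where $W^t$ is written $W^t_{glob}$.

\subsection{Selection Rules}

A \emph{selection rule} is any way of choosing $\cS^t$ before the mini-batches of round $t$ are drawn.
It may be randomized, and it may use the whole training history and the exact gradients $\nabla F_n(W^t)$.
The rule analyzed in~\cite{hou} is one example: for a fixed function $Q$, it takes the $K$ visible clients with the largest values $Q(\nabla F_n(W^t))$.

\section{Convergence Analysis}\label{sec:conv}

We work under the hypotheses of~\cite{hou}, regrouped so that everything concerning $Q$ is in Assumption~\ref{ass:q}.
Theorem~\ref{th:main} needs only the first three.

\begin{assumption}[Smoothness]\label{ass:smooth}
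Every $\nabla F_n$ is $L$-Lipschitz. In particular, for all $x,y$,
\begin{equation}\label{eq:smooth}
F(y)-F(x)\le\inner{\nabla F(x)}{y-x}+\tfrac L2\normsq{y-x}.
\end{equation}
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{ass:grad}
Order the draws of a round by $j$ and then by $n$.
Conditionally on everything that precedes it, $\tilde g^t_{n,j}$ has mean $\nabla F_n(W^t_{n,j})$, second moment at most $G^2$, and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
In every round,
\begin{align}
\E\normsq{\nabla F_{\cC^t}(W^t)-\nabla F(W^t)}&\le d_t^2,\label{eq:d}\\
\E\Big[\frac1{|\cC^t|}\sum_{n\in\cC^t}\normsq{\nabla F_n(W^t)-\nabla F_{\cC^t}(W^t)}\Big]&\le\Gamma_t^2.\label{eq:gamma}
\end{align}
\end{assumption}

\begin{assumption}[The Q-Function]\label{ass:q}
The function $Q$ has an $L_Q$-Lipschitz gradient and a maximizer $v^*$.
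For some $\mu>0$ and all $x$, it satisfies $Q(v^*)-Q(x)\ge\frac\mu2\normsq{x-v^*}$.
\end{assumption}

\begin{theorem}[Convergence with Arbitrary Selection]\label{th:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:het} hold and let $Lk\eta\le1$.
For every selection rule and every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\frac1T\sum_{t=0}^{T-1}&\E\normsq{\nabla F(W^t)}\le\frac{2(F(W^0)-F^*)}{k\eta T}\\
&+\frac1T\sum_{t=0}^{T-1}\Big(3d_t^2+\frac{3\Gamma_t^2}{c_t}+\frac{2L\eta\sigma^2}{K_t}\Big)\\
&+L^2(k-1)^2\eta^2G^2.
\end{split}
\end{equation}
\end{theorem}

In the next statement a bar denotes the average over $0\le t<T$, and $\Delta_Q^t=Q(v^*)-Q(\nabla F_{\cC^t}(W^t))$.
The case $c_t=c$ with selection by Q-value is~\cite[Theorem~6]{hou}.

\begin{corollary}[The Bound of Hou \etal]\label{cor:hou}
Let Assumptions~\ref{ass:smooth}--\ref{ass:q} hold and let $Lk\eta\le1$.
Suppose that a selection rule picks $K$ clients per round, with $c_t\ge c>0$ for all $t$. Then
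\begin{equation}\label{eq:hou}
\begin{split}
\frac1T\sum_{t=0}^{T-1}&\E\normsq{\nabla F(W^t)}\le\frac{4(F(W^0)-F^*)}{k\eta T}\\
&+4\overline{d^2}+\frac{8L_Q}{\mu c}\overline{\Gamma^2}+\frac{16(L_Q+\mu c)}{\mu^2c}\overline{\Delta_Q}\\
&+\frac{2L\eta\sigma^2}{c\,\overline{|\cC|}}+\frac{4L^2k^2\eta^2G^2}{3}.
\end{split}
\end{equation}
If the number of selected clients varies with $t$, the same bound holds with $\overline{1/|\cC|}$ in place of $1/\overline{|\cC|}$.
\end{corollary}

\begin{remark}[On the Hypotheses]\label{rem:conv}
We have made three conventions of~\cite{hou} explicit.
\textbf{(a)} Smoothness is displayed there for $F$ only, but the proof of Lemma~8 there applies the Lipschitz bound to each $\nabla F_n$, together with unbiasedness.
\textbf{(b)} The score of a client is a function of its exact gradient, as specified in Lemma~11 there.
\textbf{(c)} The problem formulation there fixes the selection size $K$.
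When the size varies, averaging the per-round inequality of~\cite{hou} produces $\overline{1/|\cC|}$, which is also the form stated in~\cite{edgeflow}.
Appendix~\ref{app:examples} shows that Eq.~\eqref{eq:hou} is false if any one of (a)--(c) is dropped.
\end{remark}

\begin{remark}[Comparison of the Proofs]
One application of Jensen's inequality replaces the lemma on Q-values.
Completing one square replaces the two inner-product lemmas and the separate treatment of the quadratic term.
Our computation also accounts for the correlation between the noise of early local steps and the gradients at later ones, which the second-moment estimate in~\cite{hou} leaves out.
\end{remark}

Appendix~\ref{app:proof} proves both results.

\section{Conclusion}

The convergence bound of Hou~\etal follows from one descent computation and holds for every selection rule.
In particular, it holds for the rule that picks the clients with the \emph{lowest} Q-values.
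It is thus a guarantee for averaging under partial visibility, and does not measure the benefit of learning the selection.

\textbf{Limitations and Future Work.}
Like the analysis in~\cite{hou}, ours concerns Eq.~\eqref{eq:update}.
The algorithm implemented there also weights clients by dataset size, averages recent global models, and scores noisy local updates.
Neither analysis covers these features.
A bound that explains the observed advantage of the Q-network would need a hypothesis linking high scores to descent of $F$.

\appendix

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:hou}}\label{app:proof}

Appendix~\ref{app:lemma} states three estimates, Appendix~\ref{app:main} derives both results from them, and Appendix~\ref{app:lemmaproof} verifies them.

Fix a round $t$.
Let $\E_t$ be the expectation given everything up to and including the choice of $\cS^t$.
Let $\avg$ be the mean over the $kK_t$ pairs $(n,j)$ with $n\in\cS^t$ and $0\le j<k$. Put
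\begin{gather*}
a=\nabla F(W^t),\quad m=\nabla F_{\cC^t}(W^t),\quad s=\nabla F_{\cS^t}(W^t),\\
u=\avg\nabla F_n(W^t_{n,j}),\qquad \xi=\avg\tilde g^t_{n,j}-u.
\end{gather*}
Then Eq.~\eqref{eq:update} reads $W^{t+1}=W^t-k\eta(u+\xi)$.
By Assumptions~\ref{ass:smooth} and~\ref{ass:grad}, all expectations below are finite.

\subsection{Key Lemma}\label{app:lemma}

\begin{lemma}[Selection, Drift, and Noise]\label{lem:key}
Assumptions~\ref{ass:smooth}--\ref{ass:het} imply
\begin{gather}
\E\normsq{s-m}\le\Gamma_t^2/c_t,\label{eq:sel}\\
\E\normsq{u-s}\le\tfrac14L^2(k-1)^2\eta^2G^2,\label{eq:drift}\\
\E_t\,\xi=0,\qquad\E\normsq{\xi}\le\sigma^2/(kK_t).\label{eq:noise}
\end{gather}
\end{lemma}

\subsection{Proof of the Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\beta=Lk\eta\le1$. By Eq.~\eqref{eq:smooth},
\begin{align*}
&\frac2{k\eta}\,\E\big[F(W^{t+1})-F(W^t)\big]\\
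&\le\E\big[-2\inner a{u+\xi}+\beta\normsq{u+\xi}\big]\\
&\overset{\text{\ding{192}}}{=}\E\big[-2\inner au+\beta\normsq u+2\beta\inner{u-s}\xi+\beta\normsq\xi\big]\\
&\overset{\text{\ding{193}}}{\le}\E\big[-\normsq a+\normsq{u-a}+\normsq{u-s}+2\beta\normsq\xi\big].
\end{align*}
In \ding{192}, the vectors $a$ and $s$ are known once $\cS^t$ is chosen, so $\E_t\,\xi=0$ gives $\E\inner a\xi=\E\inner s\xi=0$.
In \ding{193}, we use $2\inner{u-s}\xi\le\normsq{u-s}+\normsq\xi$ and $\beta\le1$, and complete the square in $u$.
Moreover,
\[
\normsq{u-a}\le3\normsq{u-s}+3\normsq{s-m}+3\normsq{m-a}.
\]
Inserting Eq.~\eqref{eq:d} and Lemma~\ref{lem:key}, we obtain
\begin{align*}
\E\normsq a\le{}&\frac2{k\eta}\,\E\big[F(W^t)-F(W^{t+1})\big]+3d_t^2+\frac{3\Gamma_t^2}{c_t}\\
&+\frac{2L\eta\sigma^2}{K_t}+L^2(k-1)^2\eta^2G^2.
\end{align*}
Averaging over $t$ and using $F(W^T)\ge F^*$ gives Eq.~\eqref{eq:main}.
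\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hou}]
Since $\nabla Q(v^*)=0$, Assumption~\ref{ass:q} gives
\[
\tfrac\mu2\normsq{x-v^*}\le Q(v^*)-Q(x)\le\tfrac{L_Q}2\normsq{x-v^*}
\]
for all $x$.
Hence $L_Q/\mu\ge1$, and $\Delta_Q^t\ge0$ for every outcome.
Also $c_t\ge c$ gives $K_t\ge c|\cC^t|$, and thus $K\ge c\,\overline{|\cC|}$ when $K_t=K$ for all $t$.
So each term of Eq.~\eqref{eq:main} is at most the corresponding term of Eq.~\eqref{eq:hou}, in both versions of the statement.
\end{proof}

\subsection{Proof of the Lemma}\label{app:lemmaproof}

\begin{proof}
\emph{Selection.}
Apply Jensen's inequality and then add the terms of the unselected clients:
\[
\normsq{s-m}\le\frac1{K_t}\sum_{n\in\cC^t}\normsq{\nabla F_n(W^t)-m}.
\]
As $K_t=c_t|\cC^t|$, Eq.~\eqref{eq:gamma} yields Eq.~\eqref{eq:sel}.

\emph{Drift.}
Use the norm $\|X\|_t=(\E_t\normsq X)^{1/2}$, in which each local step has length at most $\eta G$.
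The triangle inequality and Assumption~\ref{ass:smooth} give
\begin{align*}
\|u-s\|_t&\le L\avg\|W^t_{n,j}-W^t\|_t\\
&\le L\avg(j\eta G)=\tfrac12L(k-1)\eta G.
\end{align*}
Squaring and taking expectations yields Eq.~\eqref{eq:drift}.

\emph{Noise.}
Each of the $kK_t$ vectors $\tilde g^t_{n,j}-\nabla F_n(W^t_{n,j})$ has mean zero given everything before it.
Under $\E_t$ they are therefore centered and pairwise orthogonal, with second moments at most $\sigma^2$.
Their average is $\xi$, which yields Eq.~\eqref{eq:noise}.
\end{proof}

\subsection{Examples for Remark~\ref{rem:conv}}\label{app:examples}

These examples play no part in the proof above.
All are one-dimensional, with $F(w)=\sin w$, $W^0=0$, and $Q(v)=-\frac12(v-1)^2$.
Thus $L=L_Q=\mu=1$ and $F(W^0)-F^*=1$.
We take $F_n=F$ unless stated otherwise, and in each case $d_t=\Gamma_t=0$.
If $W^t\in2\pi\mathbb Z$ for all $t<T$, then the left side of Eq.~\eqref{eq:hou} is $1$ and $\overline{\Delta_Q}=0$.

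\emph{(a) Only $F$ is $L$-smooth.}
Take exact gradients, $k=3$, $\eta=0.01$, and $\cS^t=\cC^t=\{1,2\}$.
Let $F_1=F+\phi$ and $F_2=F-\phi$.
With $x=-\eta-2\eta\cos\eta$, choose a smooth $\phi$ such that $|\phi'|\le5$, $\phi'(0)=0$,
\[
\phi'(-\eta)=\cos\eta,\qquad\phi'(x)=-2-2\cos\eta-\cos x.
\]
Client~1 visits $0,-\eta,x,\eta$, and client~2 visits $0,-\eta,-\eta,-\eta$.
Hence $W^t=0$ for all $t$.
With $G=6$ and $\sigma=0$, the right side of Eq.~\eqref{eq:hou} tends to $432\eta^2<1$ as $T\to\infty$.

\emph{(b) The scores depend on the current mini-batches.}
Take $k=K=1$, $\eta=0.01$, and $|\cC^t|=M$, so that $c=1/M$.
Let the stochastic gradient at $w$ be $Z\cos w$, where each $Z$ is independently $3$ with probability $1/3$ and $0$ otherwise.
Then $G^2=3$ and $\sigma^2=2$.
Select the client with the largest $Q(\tilde g^t_{n,0})$.
Since $Q(0)>Q(3)$, the model stays at $0$ with probability at least $1-T3^{-M}$, and so $\E\,\overline{\Delta_Q}\le2T3^{-M}$.
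The coefficient of this term is $16(M+1)$.
As $M\to\infty$, the left side of Eq.~\eqref{eq:hou} tends to $1$, while the expected right side tends to $4/(\eta T)+4\eta+4\eta^2$.
This is below $1$ for large $T$.

\emph{(c) The selection size varies and $1/\overline{|\cC|}$ is kept.}
Take $k=1$, $\eta=2\pi/100$, and $\cS^t=\cC^t$, so that $c=1$.
Let the stochastic gradient be $Z\cos w$, where each $Z$ is independently $100$ with probability $1/100$ and $0$ otherwise.
Then $G^2=100$ and $\sigma^2=99$.
Let $|\cC^t|=1$ for $t<T-1$ and $|\cC^{T-1}|=T^2$.
Every step before the last is $0$ or $-2\pi$, so $W^t\in2\pi\mathbb Z$ for all $t<T$.
Since $\overline{|\cC|}\ge T$, the right side of Eq.~\eqref{eq:hou} tends to $\frac43\eta^2G^2=4\pi^2/75<1$ as $T\to\infty$.

\end{document}
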